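# Transplant Timing from Pooled Transition Data Without the Markov Property: A Lottery over Nested Regions Is Maximin Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models for timing a living-donor liver transplant treat a severity score as a Markov chain and estimate its transition matrix by pooling one-period changes. This paper drops the Markov property. The score takes finitely many values and determines the rewards. Its next value may depend on the whole past, provided that each conditional distribution lies in a given compact convex set and that the pooled transition counts, discounted like the rewards, lie in another. With discounting or positive mortality, the best guarantee over all history-dependent randomized policies is attained by one lottery, held at the outset, over nested transplant regions. Each region is optimal for some Markov chain. Consequently, lotteries over control limits are maximin optimal for all data if and only if control limits are optimal for the Markov chains built from the extreme conditional distributions. When the sets are rational polytopes, a maximin policy can be computed exactly in polynomial time.

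*Key words:* medical decision making; optimal stopping; control-limit policy; non-Markovian disease progression; robust optimization; liver transplantation

## 1. Introduction

A patient with end-stage liver disease who has a living donor can choose the date of her operation. Operating early gives up time that she could have lived with her own liver. Operating late risks death before surgery and worsens the prognosis afterward. Alagoz et al. (2004) cast this choice as a Markov decision process whose state, in their experiments, is the Model for End-stage Liver Disease (MELD) score. They gave conditions for the optimality of a *control-limit policy*, which transplants as soon as the score reaches a fixed level. Such a policy was optimal in each of their 840 instances. Alagoz et al. (2007) added offers of cadaveric organs.

These conclusions rest on the score being a Markov chain. Yet the score compresses three laboratory values into one number, and a cohort mixes patients whose diseases advance at different speeds. A transition matrix fitted to such data is an average over all visits to each score. It includes visits by patients who have already been much sicker and have recovered, and whom the recommended policy would already have transplanted. Omitted history is a recognized source of bias in clinical Markov models (Bentley et al. 2010). In §4.3, it turns a predicted gain of nine months into a loss of almost five, although the matrix has no estimation error.

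This paper asks what a patient should do if she trusts the pooled transition data but does not assume the Markov property. She may use her entire history and may randomize. She maximizes her worst-case expected reward over all processes that agree with the data and with given bounds on history dependence. There are three main results.

First, a maximin policy has a simple form. The patient draws one transplant region from a nested family and is transplanted on first entering it. No further use of her history improves the guarantee.

Second, each region in the family is optimal for an ordinary Markov chain within the bounds. A control-limit theorem that holds for all those chains therefore carries over to the non-Markov problem, and the converse also holds.

Third, for polyhedral bounds and data the problem can be solved exactly in polynomial time, with no ordering of the health states. The running time depends on the discount factor only through its number of digits. This matters for daily decisions: the factor used by Alagoz et al. (2004) corresponds to a horizon of about 36,000 periods.

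Throughout, the state space is finite, the patient is risk neutral, and rewards are known functions of the observed state. Either rewards are discounted or mortality is positive. The data describe the untransplanted course of the disease and weight periods as the rewards do. The bounds and the data are given as compact convex sets.

The closest work on transplantation is that of Kaufman et al. (2017), who apply robust dynamic programming (Iyengar 2005, Nilim and El Ghaoui 2005) to the living-donor problem. In that approach nature can choose an unfavorable transition distribution at every visit, and a deterministic stationary policy is optimal. Here nature's choices must also average to the data. This couples different histories, and deterministic or stationary policies no longer suffice. For general coupled sets of transition matrices, even policy evaluation is NP-hard (Wiesemann et al. 2013). Pointwise bounds combined with averaging constraints are familiar from sensitivity analysis for confounding (Tan 2006, Kallus and Zhou 2020).

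The closest mathematical work concerns American options under models calibrated to European prices. Hobson and Neuberger (2016) obtain the highest price from a linear program. Bayraktar and Zhou (2016) prove a minimax duality for the lowest price and explain why exercise must be divisible. The duality used below is of their kind. Misirpashayev (2026) treats the lower bound constructively for two exercise dates. I know of no earlier proof of the nested form, the transfer from Markov chains, or exact polynomial solvability for the problem studied here.

The proofs borrow four further ideas. A randomized stopping rule is treated as a gradual sale, as in one-way trading (El-Yaniv et al. 2001). Concavity produces a ratchet, as in Harris and Holmström (1982). The derivative of a monotone control problem is a stopping problem, as in Karatzas and Shreve (1984). States are ranked one at a time, as in the computation of Gittins indices (Varaiya et al. 1985).

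Section 2 sets up the model, and §3 gives its structural properties. Section 4 contains the algorithms and two examples, and §5 concludes. Proofs are in the appendix.

## 2. Model Formulation

Let $X_0,X_1,\ldots$ be the observed health of a patient who is never transplanted. The notation is as follows.

- $S=\{1,\ldots,H\}$: Living states. Death, $\Delta=H+1$, is absorbing.
- $\mu$: Distribution of $X_0$ on $S$.
- $r(h,W)\ge0$: Reward for waiting one period in state $h$.
- $r(h,T)\ge0$: Total reward after a transplant in state $h$. Both rewards vanish at $\Delta$.
- $\lambda\in(0,1]$: Discount factor.
- $\mathcal P(h)$: Nonempty compact convex set of distributions on $S\cup\{\Delta\}$, the plausible laws of the next state from $h$.
- $\mathcal F$: Compact convex set of arrays indexed by $S\times(S\cup\{\Delta\})$, the pooled counts compatible with the data.

A law $Q$ of the process is *admissible* if $X_0\sim\mu$ and, after every history of positive probability that ends in $h\in S$, the law of the next state lies in $\mathcal P(h)$. Hidden variables are allowed: if these bounds hold conditionally on them, then by convexity they hold conditionally on the observed history. The *pooled counts* of $Q$ are

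$$F_Q(h,h')=\sum_{t\ge0}\lambda^t\,Q(X_t=h,\;X_{t+1}=h').$$

An admissible law is *consistent* if $F_Q\in\mathcal F$. Write $\mathcal Q_0$ for the admissible laws and $\mathcal Q$ for the consistent ones. Two assumptions are in force throughout.

**Assumption 1.** $\rho:=\lambda\max_{h\in S}\max_{q\in\mathcal P(h)}q(S)<1$. That is, $\lambda<1$ or death is always possible.

**Assumption 2.** $\mathcal Q$ is nonempty.

A policy $\pi$ chooses a transplant time $\tau\le\infty$ using the observed history and independent randomization. Its reward is

$$J(\pi,Q)=E\Big[\sum_{t<\tau}\lambda^t r(X_t,W)+\mathbf 1_{\{\tau<\infty\}}\lambda^\tau r(X_\tau,T)\Big].$$

A policy is *maximin* if it attains

$$G=\sup_\pi\ \inf_{Q\in\mathcal Q}J(\pi,Q).\tag{1}$$

The leading case is $\mathcal F=\{F_P\}$, where $F_P$ denotes the counts of a Markov chain with fitted matrix $P$. Then $\mathcal Q$ consists of the admissible laws whose pooled transition frequencies equal $P$. Indeed, those frequencies force the row sums $n$ of $F_Q$ to solve $n=\mu+\lambda nP$ on $S$, which has one solution. A larger $\mathcal F$ can express sampling error or missing data.

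If each $\mathcal P(h)$ is the single row $P(\cdot\mid h)$, then (1) is the model of Alagoz et al. (2004), with optimality equations

$$V(h)=\max\Big\{r(h,T),\ r(h,W)+\lambda\sum_{h'}P(h'\mid h)V(h')\Big\},\qquad V(\Delta)=0.\tag{2}$$

If $\mathcal F$ imposes no restriction, (1) is the usual robust model.

Finite horizons are included by putting the date in the state. One may then choose any $\lambda<1$ and rescale the rewards and counts date by date, so the two need not use the same weights.

## 3. Structural Properties

A set $R\subseteq S$ is an *optimal region* for a matrix $P$ if transplanting on first entry to $R$ attains $V$ in (2) from every state. An *extreme chain* is a matrix whose row $h$ is an extreme point of $\mathcal P(h)$ for each $h\in S$. An extreme chain need not be consistent with the data.

**Definition 1.** For $\sigma:S\to[0,1]$, the *nested lottery* $\pi_\sigma$ draws $U$ uniformly from $(0,1)$ once and transplants on first entry to

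$$R_U=\{h\in S:\sigma(h)\le U\}.$$

The lottery uses at most $H+1$ regions, each contained in the next. It can be read as a control-limit policy for the index $\sigma$ with a random limit. The following theorem is the main result.

**Theorem 1.** *There is a nested lottery $\pi_\sigma$ with the following properties.*

(a) *It is maximin among all history-dependent randomized policies.*

(b) *It is optimal among all such policies for some $Q^*\in\mathcal Q$. In particular, $G=\min_{Q\in\mathcal Q}\max_\pi J(\pi,Q)$.*

(c) *Each region that it draws with positive probability is an optimal region for some extreme chain.*

Part (b) shows that the guarantee is sharp in a strong sense. For one consistent process, a patient who knew its law could do no better.

The form of the policy has an intuitive explanation. Attach a price to each transition in place of the data constraint. Nature then sees the past only through the probability $s$ that the patient is still waiting. Nature concentrates bad transitions where $s$ is large, so the patient's priced reward is concave in $s$. She therefore caps $s$ at a preferred level $\sigma(h)$. After several periods $s$ is the running minimum of $\sigma$, which is what a single draw of $U$ produces.

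The next theorem determines when the index can follow the clinical ordering. Let $\preceq$ be any partial order on $S$, with larger states sicker. A *control-limit region* is an upper set for this order. For a scalar score it has the form $\{k,\ldots,H\}$ or is empty. For a vector of laboratory values, $\preceq$ can be the componentwise order.

**Theorem 2.** *Fix the rewards, $\lambda$, and the sets $\mathcal P(h)$. The following are equivalent.*

(i) *Every extreme chain has an optimal control-limit region.*

(ii) *For every $\mu$ and $\mathcal F$ that satisfy Assumption 2, some nested lottery over control-limit regions is maximin.*

Condition (i) involves neither the data nor any history-dependent process. Existing structural results can therefore be applied directly.

**Corollary 3.** *Give $S$ its natural order and let $r(\cdot,W)$ be nonincreasing. Suppose that (a) holds for all $h<H$, $q\in\mathcal P(h)$, and $q'\in\mathcal P(h+1)$, or that (b) does. Then a lottery over control limits is maximin.*

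(a) *The reward $r(\cdot,T)$ is positive and nonincreasing, $q'$ is stochastically at least as large as $q$, and*

$$\sum_{k=j}^Hq(k)\le\sum_{k=j}^Hq'(k)\quad(h<j\le H),\qquad 1-\frac{r(h+1,T)}{r(h,T)}\le\lambda\,[q'(\Delta)-q(\Delta)].$$

(b) *The reward $r(\cdot,T)$ is constant on $S$, $q(\Delta)\le q'(\Delta)$, and $q'(k)=0$ for $k<h$.*

Case (a) imposes the conditions of Alagoz et al. (2004, Theorem 3) on all plausible rows. Case (b) allows very wide bounds. Mortality must be ordered and recovery must proceed one level at a time, but deterioration is unrestricted.

The last structural result identifies when the value promised by a fitted Markov model can be trusted. Let $P$ satisfy $\lambda\max_hP(S\mid h)<1$. Take $\mathcal F=\{F_P\}$ and, for $0<\delta<1$, let $\mathcal P(h)$ consist of the distributions $q$ with

$$|q(h')-P(h'\mid h)|\le\delta P(h'\mid h)\quad\text{for all }h'.$$

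Write $G(\delta)$ for the guarantee. Suppose that (2) has a unique optimal action in every living state, and let $\tau^*$ be the optimal transplant time. Define

$$n^-(h)=E_P\sum_{t<\tau^*}\lambda^t\mathbf 1_{\{X_t=h\}},\qquad n^+(h)=E_P\sum_{t\ge\tau^*}\lambda^t\mathbf 1_{\{X_t=h\}},$$

$$m(h)=\min_{a\in\mathbb R}\sum_{h'}P(h'\mid h)\,|V(h')-a|,\qquad \kappa=\lambda\sum_{h\in S}\min\{n^-(h),n^+(h)\}\,m(h).$$

**Theorem 4.** *In this setting, $G(\delta)=\mu\cdot V-\kappa\delta+O(\delta^2)$ as $\delta\to0$. If $\kappa=0$, then $G(\delta)=\mu\cdot V$ for all $\delta\in(0,1)$. If $\kappa>0$, then $G(\delta)<\mu\cdot V$ for all $\delta\in(0,1)$.*

Thus the loss comes only from states that the untreated process visits both before and after the recommended transplant. If patients never return from the transplant region to the waiting region, the Markov value is guaranteed without the Markov property.

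## 4. Computational Results

In §§4.1 and 4.2, all numerical inputs are rational, and the sets $\mathcal P(h)$ and $\mathcal F$ are polytopes given by explicit linear inequalities. Define

$$r_0=\sum_h\mu(h)r(h,T),\qquad b(h,h')=r(h,W)+\lambda r(h',T)-r(h,T).$$

Here $r_0$ is the reward from transplanting at once, and $b$ is the realized gain from a delay of one period.

### 4.1. Arbitrary Health States

Once the states are ranked by $\sigma$, the best lottery can be found by linear programming. The difficulty is that there are $H!$ rankings.

**Theorem 5.** *The value $G$ and a maximin nested lottery can be computed exactly, in time polynomial in the bit length of the input.*

For fixed transition prices, the algorithm finds the correct ranking greedily. It then optimizes the prices by the ellipsoid method.

The theorem also applies outside medicine. Let the state consist of a date and an asset price on a finite grid. Let $\mathcal P(h)$ impose the martingale condition, and let $\mathcal F$ impose quoted European option prices. By Theorems 1(b) and 5, the lowest price of a Bermudan option over all calibrated models on that grid is exactly computable in polynomial time. This holds for any number of dates and any nonnegative payoff that depends on date and price.

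### 4.2. Ordered Health States

When control limits suffice, a single linear program solves the problem. For $h\le j\le H$, let $x_j(h)\ge0$ and $f_j(h,h')$ count discounted visits and transitions made while the worst state so far is $j$. Consider

$$\begin{aligned}
\text{minimize}\quad&z\\
\text{subject to}\quad&f_j(h,\cdot)\in x_j(h)\,\mathcal P(h)&&h\le j\le H,\\
&x_k(h')=\mu(h')\mathbf 1_{\{k=h'\}}+\lambda\sum_{j:\,\max(j,h')=k}\ \sum_{h\le j}f_j(h,h')&&h'\le k\le H,\\
&\textstyle\sum_jf_j\in\mathcal F,\\
&z\ge\textstyle\sum_{j<k}b\cdot f_j&&k=1,\ldots,H+1.
\end{aligned}\tag{3}$$

**Proposition 6.** *Suppose that condition (i) of Theorem 2 holds for the natural order. Then $G$ equals $r_0$ plus the value of (3). Optimal multipliers of the last $H+1$ constraints are the probabilities of a maximin lottery over the control limits $k=1,\ldots,H+1$.*

The limit $H+1$ means never transplanting. The program has $O(H^3)$ variables.

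### 4.3. Numerical Examples

Both examples are synthetic and can be checked by hand.

**Example 1 (a reversed recommendation).** There are two living states, time is in months, $\lambda=1$, and the patient starts in state 1. Table 1 gives the fitted model.

**Table 1. Data for Example 1**

| $h$ | $P(1\mid h)$ | $P(2\mid h)$ | $P(\Delta\mid h)$ | $r(h,W)$ | $r(h,T)$ |
|---|---|---|---|---|---|
| 1 | 0.978 | 0.020 | 0.002 | 1 | 200 |
| 2 | 0.300 | 0.550 | 0.150 | 1 | 180 |

The Markov model recommends waiting for state 2 and predicts $(1+0.02\cdot180)/0.022\approx209.1$ months. Now let the probability of moving from 1 to 2 vary in $[0.01,0.04]$, with mortality and the second row fixed, and take $\mathcal F=\{F_P\}$. Corollary 3(a) applies.

Consider the process in which this probability is $0.04$ until the first visit to state 2 and $0.0148$ afterward. The expected times in state 1 during the two phases are $6500/273$ and $25000/273$. The pooled frequency is therefore $(260+370)/31500=0.02$, so the process is consistent.

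Under this process the recommended policy yields only $(1+0.04\cdot180)/0.042\approx195.2$ months. The optimal values are 200 in state 1 initially, 180 in state 2, and about 218.1 in state 1 after recovery. Hence $G=200$, and immediate transplantation is maximin.

If the second row is replaced by $(0,0.85,0.15)$, every visit to state 1 precedes the transplant, and waiting guarantees the full 209.1 months. The Markov model values both diseases at 209.1, and the usual robust model values both at 200. Model (1) distinguishes them.

**Example 2 (the lottery is needed).** Let $H=5$, $\lambda=1/2$, and $(\mu(3),\mu(4),\mu(5))=(2/7,1/7,4/7)$. The nonzero rewards are $r(1,W)=12$, $r(2,W)=2$, $r(4,T)=1$, and $r(5,T)=2$.

States 1 and 2 lead to death, and state 5 leads to state 3. State 3 leads to 2 or 4, in any proportions. State 4 repeats with probability $2/3$ and otherwise exits to state 1 or death, in any proportions. Let $\mathcal F=\{F_P\}$, where $P$ makes both splits even. On every path it is best to transplant in state 5 and to wait in states 1–3, so only state 4 is in question.

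Measure rewards and discounted probabilities in units of $1/7$. Two units arrive in state 4, one initially and one from state 3. A unit that waits throughout earns 3 if all its exits lead to state 1, and the data fix the total of these earnings at 3.

Suppose that a fraction $\alpha$ of the patients who start in 3 move to 4. Those who start in 5 then supply $1-\alpha$ units and account for at most $3(1-\alpha)$ of the total. A fair lottery between control limits 4 and 5 therefore earns at least

$$8+2(1-\alpha)+\tfrac12(1+\alpha)+\tfrac12\cdot3\alpha=10.5.$$

Now consider any policy. Waiting in period $i=0,1,\ldots$ of a stay in state 4 gains $\frac23\,3^{-i}(3\theta_i-1)$ per unit, where $\theta_i$ is the chance that an exit in that period leads to state 1. Average the probability of still waiting with the weights $\frac23\,3^{-i}$. Call the result $a$ for patients who start in 3, and $d$ for those who start in 4. Table 2 lists three consistent processes.

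**Table 2. Three consistent processes for Example 2**

| Who moves from 3 to 4 | Whose exits from 4 lead to 1 | Reward |
|---|---|---|
| Those starting in 3 | Those starting in 3 | $10+2a-d$ |
| Those starting in 3 | Those starting in 4 | $10+2d-a$ |
| Those starting in 5 | Those starting in 5 | $11-d$ |

With weights $1/6$, $1/3$, and $1/2$, the rewards average to 10.5. The fair lottery is thus maximin, and every maximin policy has $d=1/2$. A deterministic policy has $d=0$ or $d\ge2/3$, so none is maximin, however it uses the history.

A stationary policy that waits in state 4 with probability $p$ has $d=2p/(3-p)$, which forces $p=3/5$. That policy earns only 10.2 under the consistent process in which those starting in 3 move to 4, $\theta_0=1/4$, and $\theta_i=1$ for $i\ge1$. Tossing a fresh coin at each visit therefore cannot replace the initial lottery.

## 5. Summary and Future Work

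In the finite-state model of §2, the Markov property can be replaced by convex bounds on history dependence and on pooled counts without losing the simple form of the solution. One lottery over nested regions is maximin. These regions can be taken to be control limits for all data exactly when control limits are optimal for the extreme Markov chains. For polyhedral inputs, an exact solution takes polynomial time.

The results also suggest what to record. In (3), the reward of each control limit is a linear function of counts classified by the worst score so far. Tabulating natural-history data in this way would identify all these rewards with no Markov assumption.

The model has not been fitted to clinical data, and choosing the bounds $\mathcal P(h)$ is an empirical task. The theorems do not cover posttransplant rewards that depend on hidden health, or nonterminal treatments that change the course of the disease. Both are open directions.

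## Appendix

Identify a policy with the functions $s_t=\Pr(\tau>t\mid X_0,\ldots,X_t)$, and put $s_{-1}=1$. Policies correspond to adapted nonincreasing sequences in $[0,1]$. Assumption 1 gives $\lambda^tQ(X_t\in S)\le\rho^t$ for $Q\in\mathcal Q_0$. Telescoping the transplant reward yields

$$J(\pi,Q)=r_0+E_Q\sum_{t\ge0}\lambda^t s_t\,b(X_t,X_{t+1}).\tag{A1}$$

For $\pi_\sigma$, we have $s_t=\min_{i\le t}\sigma(X_i)$ while the patient is alive.

Admissibility says that each vector of cylinder probabilities $(Q(x_0,\ldots,x_t,h'))_{h'}$ with $x_t\in S$ lies in the closed convex cone generated by $\mathcal P(x_t)$. Hence $\mathcal Q_0$ is convex and weakly compact. The set of policies is convex and compact in the product topology. By the geometric bound, $F_Q$ is continuous and affine in $Q$, and $J$ is continuous and affine in each argument.

The minimax theorem of Sion (1958) is used in the following form. For a function that is continuous and affine in each argument on a product of convex sets, one of them compact, the supremum and infimum can be interchanged.

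Let $y$ be an array of prices indexed like $F_Q$, and set $y(\Delta,\Delta)=0$. For $h\in S$ and $s\in[0,1]$, define

$$\begin{aligned}
\Psi(h,s)&=\min_{q\in\mathcal P(h)}\sum_{h'}q(h')\,[\,s\,b(h,h')-y(h,h')+\lambda\Phi(h',s)\,],\\
\Phi(h,s)&=\max_{0\le u\le s}\Psi(h,u),\qquad\Phi(\Delta,s)=0.
\end{aligned}\tag{A2}$$

The induced map on continuous functions $\Phi$ is a contraction of modulus $\rho$, so (A2) has a unique continuous solution. Both operations preserve joint concavity in $(y,s)$. Iterating from zero shows that $\Phi$ and $\Psi$ are jointly concave. In particular,

$$g(y)=\sum_h\mu(h)\Phi(h,1)$$

is concave. Call $\sigma$ an *index for $y$* if $\sigma(h)$ maximizes $\Psi(h,\cdot)$ on $[0,1]$ for each $h$. By concavity, every index satisfies

$$\Phi(h,s)=\Psi(h,\min\{s,\sigma(h)\}).\tag{A3}$$

**Lemma 1.** *For every $y$,*

$$\max_\pi\min_{Q\in\mathcal Q_0}\,[J(\pi,Q)-y\cdot F_Q]=r_0+g(y),$$

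*and $\pi_\sigma$ attains the maximum for every index $\sigma$ for $y$.*

**Proof.** For a policy $\pi$ and a law $Q\in\mathcal Q_0$, let

$$M_n=\sum_{t<n}\lambda^t\,[s_t\,b(X_t,X_{t+1})-y(X_t,X_{t+1})]+\lambda^n\Phi(X_n,s_{n-1}).$$

Then $EM_0=g(y)$, and $EM_n\to J(\pi,Q)-r_0-y\cdot F_Q$ by (A1). Consider a history ending in $X_n=h\in S$, with next-state law $q$. The conditional mean of $M_{n+1}-M_n$ is $\lambda^n$ times

$$\sum_{h'}q(h')\,[s_n b(h,h')-y(h,h')+\lambda\Phi(h',s_n)]-\Phi(h,s_{n-1}).$$

For $\pi_\sigma$, this is nonnegative for every $q\in\mathcal P(h)$, by (A2) and (A3). For an arbitrary policy, construct $Q$ by choosing after each history a minimizer in (A2) at $(h,s_n)$. The expression becomes $\Psi(h,s_n)-\Phi(h,s_{n-1})$, which is nonpositive because $s_n\le s_{n-1}$. Letting $n\to\infty$ proves both bounds. □

**Lemma 2.** *Let $\gamma(y)=r_0+g(y)+\min_{F\in\mathcal F}y\cdot F$. Then $G=\sup_y\gamma(y)$. If $\sigma$ is an index for $y$, then $J(\pi_\sigma,Q)\ge\gamma(y)$ for all $Q\in\mathcal Q$.*

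**Proof.** For a fixed policy,

$$\min_{Q\in\mathcal Q}J(\pi,Q)=\min_{(Q,F)\in\mathcal Q_0\times\mathcal F}\ \sup_y\,[J(\pi,Q)+y\cdot(F-F_Q)].$$

Interchange the minimum and supremum, take the supremum over $\pi$, and apply Lemma 1. This gives the first claim. The second follows from Lemma 1 because $F_Q\in\mathcal F$. □

**Lemma 3.** *Fix $y$ and $s\in(0,1)$, and let $D(h)$ be the right derivative of $\Psi(h,\cdot)$ at $s$. There is an extreme chain $P_s$ in which transplanting is optimal at $h$ if and only if $D(h)\le0$, and waiting is optimal if and only if $D(h)\ge0$. For every index $\sigma$ for $y$, the set $\{\sigma\le s\}$ is an optimal region for $P_s$.*

**Proof.** By concavity, the right derivative of $\Phi(h,\cdot)$ at $s$ is $D(h)^+=\max\{D(h),0\}$. Put $D(\Delta)=0$.

The function $z\mapsto\min_{q\in\mathcal P(h)}q\cdot z$ is Lipschitz. Its derivative in direction $z'$ is the minimum of $q\cdot z'$ over the minimizers at $z$. Differentiating (A2) from the right therefore gives

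$$D(h)=\min_q\sum_{h'}q(h')\,[\,b(h,h')+\lambda D(h')^+\,],$$

where $q$ ranges over the minimizers in (A2). These form a compact face of $\mathcal P(h)$, so the new minimum is attained at an extreme point of $\mathcal P(h)$. Take this point as row $h$ of $P_s$.

Set $V(h)=r(h,T)+D(h)^+$. The last display becomes

$$r(h,W)+\lambda\sum_{h'}P_s(h'\mid h)V(h')=r(h,T)+D(h).$$

Thus $V$ solves (2) for $P_s$, and $D(h)$ is the advantage of waiting. Finally, $\sigma(h)\le s$ implies $D(h)\le0$, and $\sigma(h)>s$ implies $D(h)\ge0$. □

**Proof of Theorem 1.** Choose $y_n$ with $\gamma(y_n)\to G$, and an index $\sigma_n$ for each $y_n$. Pass to a subsequence on which $\sigma_n\to\sigma$. By (A1), for all $Q\in\mathcal Q_0$,

$$|J(\pi_{\sigma_n},Q)-J(\pi_\sigma,Q)|\le\frac{\|b\|_\infty\,\|\sigma_n-\sigma\|_\infty}{1-\rho}.$$

Lemma 2 now gives $J(\pi_\sigma,Q)\ge G$ for all $Q\in\mathcal Q$, which is (a).

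The minimax theorem gives $G=\inf_{Q\in\mathcal Q}\max_\pi J(\pi,Q)$. The inner maximum is lower semicontinuous on the compact set $\mathcal Q$, so some $Q^*$ attains the infimum. Since $J(\pi_\sigma,Q^*)\ge G$, (b) follows.

A region drawn with positive probability equals $\{\sigma\le u\}$ for some $u\in(0,1)$ that is not a value of $\sigma$. It then equals $\{\sigma_n\le u\}$ for large $n$, and Lemma 3 gives (c). □

**Proof of Theorem 2.** Assume (i) and fix $y$. Let $[\underline\sigma(h),\overline\sigma(h)]$ be the interval of maximizers of $\Psi(h,\cdot)$.

Suppose that $h\preceq h'$ and $\overline\sigma(h)<\underline\sigma(h')$. At any $s$ strictly between these numbers, $D(h)<0<D(h')$. In the chain $P_s$, transplanting is then uniquely optimal at $h$ and waiting is uniquely optimal at $h'$. This contradicts (i).

It follows that

$$\sigma(h')=\min_{h\preceq h'}\overline\sigma(h)$$

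lies in $[\underline\sigma(h'),\overline\sigma(h')]$ for every $h'$. So $\sigma$ is an index for $y$, and it is nonincreasing for $\preceq$. Use such indices in the proof of Theorem 1. Their limit is nonincreasing, so its regions are upper sets. This proves (ii).

Conversely, assume (ii) and let $P$ be an extreme chain. Take $\mu$ with full support and $\mathcal F=\{F_P\}$. For a consistent $Q$, the row $P(\cdot\mid h)$ is an average, with positive weights, of the next-state laws after all positive-probability histories ending in $h$. These laws lie in $\mathcal P(h)$ and the row is extreme, so they all equal the row. Hence the Markov chain is the only consistent law.

The lottery in (ii) therefore earns $\mu\cdot V$, and so does one of its regions. Because $\mu$ has full support, that region is optimal from every state. □

**Proof of Corollary 3.** It suffices to check condition (i). Alagoz et al. (2004, Theorem 3) prove that an optimal control limit exists when both rewards are nonincreasing and consecutive rows satisfy the conditions in (a). This settles (a).

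For (b), fix an extreme chain $P$ and write $r(\cdot,T)=\bar r$. The function

$$a(h)=r(h,W)-\bar r+\lambda\bar r\,[1-P(\Delta\mid h)]$$

is nonincreasing. The premium $A=V-\bar r$ satisfies

$$A(h)=\max\Big\{0,\ a(h)+\lambda\sum_{h'\in S}P(h'\mid h)A(h')\Big\}.$$

If $A>0$ everywhere, the empty region is optimal. Otherwise let $j$ be the least state with $A(j)=0$. Then $a(h)\le a(j)\le0$ for $h\ge j$. From $h>j$, the next state is at least $j$, so $A(h)\le\rho\max_{j\le h'\le H}A(h')$. This maximum must be zero, and $\{j,\ldots,H\}$ is optimal. □

**Proof of Theorem 4.** Let $C$ be the waiting region, $n=n^-+n^+$, and $\nu=\min\{n^-,n^+\}$.

*Lower bound.* For a consistent $Q$, let $f$ be the part of $F_Q$ accumulated at times $t<\tau^*$. Let $x$ be its row sums, and put $e(h,h')=f(h,h')-x(h)P(h'\mid h)$. The rows of $e$ sum to zero. Admissibility, applied to $f$ and to $F_P-f$, gives

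$$|e(h,h')|\le\delta\min\{x(h),\,n(h)-x(h)\}\,P(h'\mid h).\tag{A4}$$

Moreover, $x=0$ outside $C$, and

$$x(h')=\mu(h')+\lambda\sum_{h\in C}[x(h)P(h'\mid h)+e(h,h')],\qquad h'\in C.\tag{A5}$$

With $e=0$, the unique solution of (A5) is $n^-$. Hence $x=n^-+O(\delta)$ uniformly in $Q$. Telescoping $V$ up to $\tau^*$ and using (2) gives

$$J(\tau^*,Q)-\mu\cdot V=\lambda\sum_{h,h'}e(h,h')V(h')\ge-\delta\lambda\sum_h\min\{x(h),n(h)-x(h)\}\,m(h).\tag{A6}$$

Therefore $G(\delta)\ge\mu\cdot V-\kappa\delta-O(\delta^2)$.

*Upper bound.* For each $h$, choose $\theta(h,\cdot)\in[-1,1]^{H+1}$ with

$$\sum_{h'}P(h'\mid h)\theta(h,h')=0,\qquad\sum_{h'}P(h'\mid h)\theta(h,h')V(h')=-m(h).$$

To do so, take $-1$ where $V$ exceeds its median under $P(\cdot\mid h)$, take $+1$ where it is below, and balance at ties. For a constant $L$ and $\delta\le1/L$, set

$$e(h,h')=\delta(1-L\delta)\,\nu(h)P(h'\mid h)\theta(h,h'),$$

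and define $x$ by (A5). Then $x-n^-=O(\delta)$, with a constant independent of $L$.

If $\nu(h)>0$, every successor of $h$ in $C$ also has $\nu>0$. Hence $x=n^-$ wherever $\nu=0$. For a sufficiently large fixed $L$, we therefore have $\min\{x,n-x\}\ge(1-L\delta)\nu$, and (A4) holds.

Let $Q$ use the rows $P+e/x$ before $\tau^*$ and the rows $P-e/(n-x)$ from $\tau^*$ on. Where $\nu(h)=0$, use the row of $P$. This law is admissible by (A4). By (A5) and $n=\mu+\lambda nP$, the vectors $x$ and $n-x$ solve its balance equations for the two phases. These equations have a unique solution, so $F_Q=F_P$. The equality in (A6) gives

$$J(\tau^*,Q)=\mu\cdot V-\kappa\delta(1-L\delta).$$

The process is Markov in the pair consisting of state and phase, and its rows tend to those of $P$ as $\delta\to0$. The optimal actions under $P$ are unique, so $\tau^*$ remains optimal for small $\delta$. Thus $G(\delta)\le J(\tau^*,Q)$, which completes the expansion.

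*The two cases.* The Markov chain is consistent, so $G(\delta)\le\mu\cdot V$. Every history that is possible under an admissible law is possible under $P$. For any consistent $Q$, it follows that $\min\{x,n-x\}$ vanishes wherever $\nu$ does. If $\kappa=0$, (A6) gives $G(\delta)=\mu\cdot V$. If $\kappa>0$, the expansion gives strict inequality for small $\delta$, and $G(\delta)$ is nonincreasing in $\delta$. □

From here on, the input is polyhedral. If $\mathcal P(h)=\{q:Aq\ge a\}$, linear programming duality shows that

$$v\le\min_{q\in\mathcal P(h)}q\cdot z\iff A^{\mathsf T}\xi=z\ \text{ and }\ v\le a\cdot\xi\ \text{ for some }\xi\ge0.\tag{A7}$$

Such constraints can thus be written with polynomially many linear inequalities. The same holds for $\mathcal F$. For given $y$, let $\sigma(h)$ now denote the *largest* maximizer of $\Psi(h,\cdot)$, and put $c(h)=\Phi(h,1)$.

**Lemma 4.** *The hypograph of $\gamma$ is a polyhedron that can be described by inequalities each of polynomial bit length. For rational $y$, the numbers $c(h)$ and $\sigma(h)$ are rational, with bit length polynomial in those of the input and $y$.*

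**Proof.** Fix a ranking of $S$, and relabel the states $1,\ldots,H$ accordingly. Consider variables $y$, $0\le s_1\le\cdots\le s_H\le1$, and $v_j(h)$ for $j\le h\le H$, with $v_j(\Delta)=0$. Impose

$$v_j(h)\le\min_{q\in\mathcal P(h)}\sum_{h'}q(h')\,[\,s_jb(h,h')-y(h,h')+\lambda v_{\min(j,h')}(h')\,].\tag{A8}$$

By (A7), this is a linear system of polynomial size.

Every solution satisfies $v_j(h)\le\Psi(h,s_j)$. To see this, let $M$ be the largest positive part of $v_j(h)-\Psi(h,s_j)$. For $h'\in S$, the inequality $s_{\min(j,h')}\le s_j$ gives $v_{\min(j,h')}(h')\le\Phi(h',s_j)+M$. Then (A8) implies $M\le\rho M$, so $M=0$.

If the ranking sorts $\sigma$ in nondecreasing order, then $s_j=\sigma(j)$ and $v_j(h)=\Psi(h,s_j)$ solve (A8), by (A3). For this ranking and fixed $y$, $c(h)$ is therefore the maximum of $v_h(h)$. Likewise, $\sigma(h)$ is the maximum of $s_h$ subject to $v_h(h)=c(h)$. Both are values of linear programs of polynomial size. This proves the second claim.

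The same two facts show that $\{(y,z):z\le\gamma(y)\}$ is the union, over all rankings, of the projections onto $(y,z)$ of the systems consisting of (A8) and

$$z\le r_0+\sum_h\mu(h)v_h(h)+\min_{F\in\mathcal F}y\cdot F.$$

Each projection is generated by finitely many points and recession directions of polynomial bit length. The union is closed, and it is convex because $\gamma$ is concave. It is therefore the polyhedron generated by all these points and directions together. A polyhedron with generators of polynomial bit length has defining inequalities of polynomial bit length (Grötschel et al. 1988, §6.2). □

**Lemma 5.** *For rational $y$, the vectors $\sigma$ and $c$ can be computed in polynomial time.*

**Proof.** Maintain a set $K\subseteq S$ on which $\sigma$ and $c$ are known, and a level $\ell$ such that $\sigma\le\ell$ on $K$ and $\sigma\ge\ell$ on $S\setminus K$. Start with $K=\emptyset$ and $\ell=0$. Each round enlarges $K$.

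For $s\in[\ell,1]$, let $w(\cdot,s)$ be the unique solution of

$$w(h,s)=\min_{q\in\mathcal P(h)}\sum_{h'}q(h')\,[\,s\,b(h,h')-y(h,h')+\lambda w(h',s)\,],\qquad h\in S\setminus K,\tag{A9}$$

with $w=c$ on $K$ and $w(\Delta,s)=0$. The right side is a monotone contraction. Hence $w$ is the componentwise largest solution of (A9) with "$\le$" in place of "$=$". By (A7), each $w(h,\cdot)$ is the value of a parametric linear program, and is concave and piecewise linear. Its largest maximizer can be found by two linear programs. Its right slope at a given point can be found by a linear program over the cone of feasible directions.

*Step 1: the next level.* Let $\ell'=\min_{h\in S\setminus K}\sigma(h)$, which is not yet known. On $[\ell,\ell']$, the function $\Phi$ solves (A9), so $w=\Phi$ there. On all of $[\ell,1]$, $\Phi$ is a supersolution of (A9), so $w\le\Phi$. Substituting this into (A9) gives $w(h,s)\le\Psi(h,s)$ for $h\in S\setminus K$.

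Each $w(h,\cdot)$ is thus nondecreasing on $[\ell,\ell']$, and its largest maximizer is at least $\ell'$. If $h\in S\setminus K$ has $\sigma(h)=\ell'$, then for $s>\ell'$,

$$w(h,s)\le\Psi(h,s)<\Psi(h,\ell')=w(h,\ell').\tag{A10}$$

Hence $\ell'$ is the minimum, over $h\in S\setminus K$, of the largest maximizer of $w(h,\cdot)$, and it can be computed. If $\ell'=1$, all remaining states have $\sigma(h)=1$ and $c(h)=w(h,1)$, and the algorithm ends.

*Step 2: a state at that level.* Suppose that $\ell'<1$. Several of the functions $w(h,\cdot)$ may peak at $\ell'$, and not all of those states need have $\sigma(h)=\ell'$. Let $d(h)$ be the right slope of $w(h,\cdot)$ at $\ell'$, and let $h^*$ minimize $d$ over $S\setminus K$. By (A10) and piecewise linearity, $d(h^*)<0$. We show that $\sigma(h^*)=\ell'$.

Choose $s=\ell'+\varepsilon$, with $\varepsilon>0$ so small that every $w(h,\cdot)$ is affine on $[\ell',s]$ and no value of $\sigma$ lies in $(\ell',s]$. Put $e(h)=\Phi(h,s)-w(h,s)$ and $M=\max_he(h)$. The function $e$ is nonnegative and vanishes on $K\cup\{\Delta\}$. Since $\Phi$ is nondecreasing in $s$,

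$$M\ge e(h^*)\ge-\varepsilon d(h^*)>0.$$

If $\sigma(h)>s$, then $\Phi(h,s)=\Psi(h,s)$, and comparing (A2) with (A9) gives $e(h)\le\rho M<M$. Every state $h$ that attains $M$ therefore lies in $S\setminus K$ and has $\sigma(h)=\ell'$. For such a state, $\Phi(h,s)=w(h,\ell')$, so

$$M=-\varepsilon d(h)\le-\varepsilon d(h^*)\le e(h^*).$$

Thus $h^*$ itself attains $M$. It follows that $\sigma(h^*)=\ell'$ and $c(h^*)=w(h^*,\ell')$. Add $h^*$ to $K$ and replace $\ell$ by $\ell'$.

There are at most $H$ rounds. The only numbers carried between rounds are true values of $c$ and $\sigma$, so Lemma 4 bounds all bit lengths by a single polynomial. □

**Proof of Theorem 5.** We use the following result of Grötschel et al. (1988, §6.3). Suppose that a full-dimensional rational polyhedron is given by a membership oracle, a rational interior point, and a bound on the bit length of each defining inequality. Then a linear function can be maximized over it exactly in oracle-polynomial time.

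Apply this to the hypograph of $\gamma$. Lemma 4 supplies the bound. Lemma 5 and one linear program over $\mathcal F$ evaluate $\gamma$ exactly, which gives the oracle. The point $(0,\gamma(0)-1)$ is interior. By Lemma 2, the supremum of the last coordinate is the finite number $G$, and on a polyhedron it is attained.

We thus obtain $G$ and a rational maximizer $y^*$ in polynomial time. Lemma 5 computes an index $\sigma$ for $y^*$, and $\pi_\sigma$ is maximin by Lemma 2. □

**Proof of Proposition 6.** Classifying the counts of a consistent law by the worst state so far gives a solution of the first three lines of constraints in (3).

Conversely, take such a solution. When the state is $h$ and the worst state so far is $j$, use the row $f_j(h,\cdot)/x_j(h)$, or any row in $\mathcal P(h)$ if $x_j(h)=0$. This defines an admissible law. Its balance equations have a unique solution by Assumption 1, so its classified counts are the $f_j$, and it is consistent.

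Control limit $k$ waits exactly while the worst state so far is below $k$. By (A1), it earns $r_0+\sum_{j<k}b\cdot f_j$. Theorem 2 therefore gives

$$G=r_0+\max_p\min_f\sum_{k=1}^{H+1}p_k\sum_{j<k}b\cdot f_j,$$

where $p$ ranges over probability vectors and $f$ over the solutions just described. The max-min term is the Lagrangian dual of (3) with respect to its last $H+1$ constraints. Linear programming duality gives both claims. □

## References

Alagoz, O., L. M. Maillart, A. J. Schaefer, M. S. Roberts. 2004. The optimal timing of living-donor liver transplantation. *Management Sci.* **50**(10) 1420–1430.

Alagoz, O., L. M. Maillart, A. J. Schaefer, M. S. Roberts. 2007. Choosing among living-donor and cadaveric livers. *Management Sci.* **53**(11) 1702–1715.

Bayraktar, E., Z. Zhou. 2016. Arbitrage, hedging and utility maximization using semi-static trading strategies with American options. *Ann. Appl. Probab.* **26**(6) 3531–3558.

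Bentley, T. G. K., K. M. Kuntz, J. S. Ringel. 2010. Bias associated with failing to incorporate dependence on event history in Markov models. *Medical Decision Making* **30**(6) 651–660.

El-Yaniv, R., A. Fiat, R. M. Karp, G. Turpin. 2001. Optimal search and one-way trading online algorithms. *Algorithmica* **30** 101–139.

Grötschel, M., L. Lovász, A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization.* Springer, Berlin.

Harris, M., B. Holmström. 1982. A theory of wage dynamics. *Rev. Econom. Stud.* **49**(3) 315–333.

Hobson, D., A. Neuberger. 2016. On the value of being American. arXiv:1604.02269.

Iyengar, G. N. 2005. Robust dynamic programming. *Math. Oper. Res.* **30**(2) 257–280.

Kallus, N., A. Zhou. 2020. Confounding-robust policy evaluation in infinite-horizon reinforcement learning. arXiv:2002.04518.

Karatzas, I., S. E. Shreve. 1984. Connections between optimal stopping and singular stochastic control I. Monotone follower problems. *SIAM J. Control Optim.* **22**(6) 856–877.

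Kaufman, D. L., A. J. Schaefer, M. S. Roberts. 2017. Living-donor liver transplantation timing under ambiguous health state transition probabilities. Working paper, University of Michigan–Dearborn.

Misirpashayev, T. 2026. Constructive model-free lower bound for Bermudan options. arXiv:2611.38922.

Nilim, A., L. El Ghaoui. 2005. Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.* **53**(5) 780–798.

Sion, M. 1958. On general minimax theorems. *Pacific J. Math.* **8** 171–176.

Tan, Z. 2006. A distributional approach for causal inference using propensity scores. *J. Amer. Statist. Assoc.* **101** 1619–1637.

Varaiya, P., J. Walrand, C. Buyukkoc. 1985. Extensions of the multiarmed bandit problem: The discounted case. *IEEE Trans. Automatic Control* **30**(5) 426–439.

Wiesemann, W., D. Kuhn, B. Rustem. 2013. Robust Markov decision processes. *Math. Oper. Res.* **38**(1) 153–183.
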